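# A cost-independent length bound for centre-free resource allocation and gradient methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Centre-free algorithms reach an optimal allocation by passing resource between neighbours, and they may move far more of it than necessary. We bound this excess with no assumption on the curvature of the costs. Consider a fixed, connected, undirected network of $n$ agents with link weights in $[1,W]$, and any solvable allocation problem with convex costs and lower and upper bounds. In the norm induced by the inverse Laplacian, every trajectory of the Laplacian-gradient protocol is at most $24\sqrt{n\ln(2n^2\sqrt W)}$ times as long as its initial distance to the optimal set. On every such network, a factor $\sqrt{n-1}$ is unavoidable. To our knowledge, the earlier bounds valid for all convex costs are exponential in $n$.

The result follows from a theorem on sums of $N$ convex functions of linear forms that have a minimiser and obey the subdifferential sum rule. For these, the subgradient flow and the proximal gradient method, with a constant step at most the inverse smoothness constant, have length ratio at most $24\sqrt{N\ln(2N/\delta)}$. Here $\delta$ depends only on the linear forms. Finally, we show that the worst-case traffic becomes exponential in $n$ if links may be switched on and off arbitrarily.

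## 1. Introduction

Many networked systems must divide a fixed amount of a resource among agents that have private costs and capacity limits. In a centre-free algorithm, each agent hands resource to the neighbours whose marginal cost is lower than its own (Ho, Servi, & Suri, 1980; Xiao & Boyd, 2006). The total is conserved, so intermediate allocations can be applied to the plant. The whole trajectory then matters, since every detour is a real change in the load of a generator or a chiller.

Existing analyses concentrate on convergence and its rate (e.g. Nedić, Olshevsky, & Shi, 2017). Capacity limits are treated by exact penalties (Cherukuri & Cortés, 2015), barriers (Wu, Magnússon, & Johansson, 2023) or smooth penalties, which worsen the condition number (Doostmohammadian & Pequito, 2026). Obando, Quijano, and Rakoto-Ravalontsalama (2017) avoid these devices by fixing the agents that violate their lower bounds and restarting a consensus protocol. Their method needs at most $n$ restarts for any strictly convex, differentiable costs. They leave as future work a switched version without restarts, and the inclusion of upper bounds. This raises a basic question. When agents enter and leave saturation freely, does any reasonable bound on the transient still hold uniformly over all convex costs?

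In this paper, we answer this question for the length of the trajectory. On every connected graph with unit weights, the worst ratio between length and initial distance lies between $\sqrt{n-1}$ and $O(\sqrt{n\log n})$. The lower bound uses quadratic costs. Hence kinks, flat regions and saturation together cost at most a factor $O(\sqrt{\log n})$. The proof applies to any sum of convex functions of linear forms, under a standard qualification. It therefore also bounds the paths of gradient methods for problems such as logistic regression and the Lasso.

The closest work is that of Gupta, Balakrishnan, and Ramdas (2021), who study the length of gradient paths. For general convex functions they obtain bounds exponential in the dimension, using the theory of self-contracted curves (Manselli & Pucci, 1991; see also Böhm & Daniilidis, 2022). They obtain square-root bounds for quadratics, and for functions that are separable in orthonormal coordinates. In both cases the dynamics split into independent scalar equations, which does not happen with nonlinear costs on a network.

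Our argument is a weighted form of the Kurdyka–Łojasiewicz method (Kurdyka, 1998), whose inequality can fail for general convex functions (Bolte, Daniilidis, Ley, & Mazet, 2010). Bounds that depend only on a constraint matrix are familiar in linear programming (Vavasis & Ye, 1996). We take the parameter $\delta$ from that field (Brunsch & Röglin, 2013).

Section 2 collects preliminary facts, and Section 3 states the problem. Section 4 proves the main results. Section 5 treats switching networks for comparison, and Section 6 gives two applications. Sections 7 and 8 contain the discussion and conclusions.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and link weights $w_{ij}\in[1,W]$. Write $\mathcal N_i$ for the neighbours of node $i$, $d_i=\sum_{j\in\mathcal N_i}w_{ij}$ for its degree, and $\mathbf e_i$ for the $i$th coordinate vector. Let $L$ be the Laplacian and $L^+$ its pseudoinverse. We equip $H_{\mathcal G}=\{v\in\mathbb R^n:\sum_iv_i=0\}$ with the inner product $\langle v,v'\rangle_{\mathcal G}=v^\top L^+v'$. For $z\in\mathbb R^n$ and $v\in H_{\mathcal G}$,

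$$\langle Lz,v\rangle_{\mathcal G}=z^\top v,\qquad \|Lz\|_{\mathcal G}^2=\sum_{\{i,j\}\in\mathcal E}w_{ij}(z_i-z_j)^2. \tag{1}$$

The quantity $\frac12\|v\|_{\mathcal G}^2$ is the first term of the Lyapunov function of Obando et al. (2017).

Given unit vectors $a_1,\dots,a_N$ in a Euclidean space, let $\delta\in(0,1]$ be the smallest **non-zero** distance from one of them to the span of a subset of the others. The empty subset is allowed. The next lemma is a form of classical facts on elementary vectors and scaled projections (Rockafellar, 1970, Section 22; Stewart, 1989).

**Lemma 2.1:** *Let $r_i=\langle a_i,x\rangle$ for some $x$, and let $g=\sum_iy_ia_i$, where $y_ir_i\ge0$ for all $i$. Then $|y_i|\le\|g\|/\delta$ whenever $r_i\ne0$.*

**Proof:** Fix $i$ with $r_i\neq0$. Consider the polyhedron of vectors $u$ that satisfy

$$\langle a_i,u\rangle=\operatorname{sgn}r_i,\qquad \langle a_j,u\rangle=0\ \text{ if } r_j=0,\qquad r_j\langle a_j,u\rangle\ge0\ \text{ if } r_j\ne0.$$

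It contains $x/|r_i|$. Let $u$ be its point of least norm, and let $J=\{j:\langle a_j,u\rangle=0\}$. The inequalities outside $J$ are strict. Thus $u$ also has least norm subject only to $\langle a_i,u\rangle=\operatorname{sgn}r_i$ and $\langle a_j,u\rangle=0$ for $j\in J$.

It follows that $u=\pm b/\|b\|^2$, where $b\ne0$ is the component of $a_i$ orthogonal to $\operatorname{span}\{a_j:j\in J\}$. Hence $\|u\|\le1/\delta$. Every term of $\langle g,u\rangle=\sum_jy_j\langle a_j,u\rangle$ is non-negative, and the $i$th term equals $|y_i|$. ∎

**Lemma 2.2:** *The vectors $a_i=L\mathbf e_i/\sqrt{d_i}$ are unit vectors of $H_{\mathcal G}$, and they satisfy $\delta\ge1/(n\sqrt W)$.*

**Proof:** The first claim follows from (1). Let $i\notin J$. If $J\cup\{i\}=\mathcal V$, then $a_i$ lies in the span of $\{a_j:j\in J\}$. Otherwise, choose $k\notin J\cup\{i\}$. The difference between $a_i$ and any point of that span has the form $Lz/\sqrt{d_i}$, with $z_i=1$ and $z_k=0$. The Cauchy–Schwarz inequality along a path from $i$ to $k$ gives $\|Lz\|_{\mathcal G}^2\ge1/n$. Finally, $d_i\le nW$. ∎

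We write $\operatorname{prox}_p(z)$ for the minimiser of $p(x)+\frac12\|x-z\|^2$, and use the following standard result.

**Theorem 2.1** (Brézis, 1973; Crandall & Liggett, 1971): *Let $f$ be a closed proper convex function on a Euclidean space, and let $x_0\in\operatorname{dom}f$. The inclusion $\dot x\in-\partial f(x)$ has a unique locally absolutely continuous solution with $x(0)=x_0$. It satisfies $x(t)=\lim_{\eta\downarrow0}(\operatorname{prox}_{\eta f})^{\lfloor t/\eta\rfloor}(x_0)$. If $f$ has a minimiser, then $x(t)$ converges to one.*

## 3. Problem statement

We consider the allocation problem

$$\min_x\ \sum_{i=1}^n\phi_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=X,\qquad \underline x_i\le x_i\le\overline x_i. \tag{2}$$

Each $\phi_i:\mathbb R\to\mathbb R$ is convex, and the bounds may be infinite. The Laplacian-gradient protocol starts from a feasible allocation and follows

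$$\dot x_i=\sum_{j\in\mathcal N_i}w_{ij}(y_j-y_i),\qquad y_i\in\partial\phi_i(x_i)+C_i(x_i), \tag{3}$$

where $C_i(x_i)$ is the normal cone to $[\underline x_i,\overline x_i]$ at $x_i$. This is the hard-constraint form of the dynamics of Cherukuri and Cortés (2015). A saturated agent adds a multiplier to its marginal cost, as the passive nodes of Obando et al. (2017) do, but it may leave saturation at any time. For smooth costs without bounds, we also consider the iteration of Xiao and Boyd (2006),

$$x(k+1)=x(k)-\eta Ly(k),\qquad y_i(k)=\phi_i'(x_i(k)). \tag{4}$$

The *length* $\ell$ of a trajectory is the integral of its speed or, in discrete time, the sum of the norms of its steps. We want to compare $\ell$ with the distance $R$ from the initial point to the optimal set.

We study this question for the more general objective

$$f(x)=\sum_{i=1}^Nf_i(\langle a_i,x\rangle), \tag{5}$$

where $a_1,\dots,a_N$ are unit vectors of a Euclidean space. They need not be linearly independent.

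**Assumption 3.1:** *Each $f_i:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex, and $f$ attains a finite minimum. Moreover, the sum rule holds at every $x$:*

$$\partial f(x)=\Big\{\sum_iy_ia_i:\ y_i\in\partial f_i(\langle a_i,x\rangle)\Big\}.$$

The sum rule is automatic if each $f_i$ is a finite convex function plus the indicator of a closed interval. It also holds if some $x$ places every $\langle a_i,x\rangle$ in the interior of $\operatorname{dom}f_i$ (Rockafellar, 1970, Theorems 23.8 and 23.9).

We analyse the subgradient flow

$$\dot x\in-\partial f(x),\qquad x(0)=x_0\in\operatorname{dom}f, \tag{6}$$

and the proximal gradient method

$$x_{k+1}=\operatorname{prox}_{\eta p}\big(x_k-\eta\nabla h(x_k)\big). \tag{7}$$

In (7), $f=h+p$ is any splitting in which $p$ is closed, proper and convex, and $h$ is convex with a $(1/\eta)$-Lipschitz gradient. This includes gradient descent, projected gradient descent and the proximal point method.

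## 4. Length of centre-free trajectories

### 4.1 Sums of convex functions of linear forms

The idea is easiest to see in continuous time, with the minimiser at the origin. Let $g$ be the gradient and $F$ the cost gap, so that $\dot F=-\|g\|^2$. For any positive weight $D(t)$,

$$\Big(\int\|g\|\,dt\Big)^2\le\Big(\int D\,dt\Big)\Big(\int\frac{-\dot F}{D}\,dt\Big).$$

We take $D$ slightly larger than $\langle g,x\rangle$, whose integral is at most $R^2/2$. The main step is to bound the second factor independently of the functions $f_i$.

#### 4.1.1 An inequality for the cost gap

**Lemma 4.1:** *Let $\psi_1,\dots,\psi_N:\mathbb R\to[0,\infty]$ be convex, with $\psi_i(0)=0$. Given $R,\varepsilon>0$, put $\Lambda=\ln(1+R/\varepsilon)$ and*

$$\Phi(u)=\sum_{i=1}^N\int_{\{s:\ |s|\le R,\ \psi_i(s)\le u\}}\frac{\psi_i(s)}{|s|+\varepsilon}\,ds,\qquad u\ge0.$$

*(a) Suppose that $|r_i|\le R$ and $y_i\in\partial\psi_i(r_i)$ for all $i$. Define*

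$$F=\sum_i\psi_i(r_i),\qquad D=\sum_{i:\,r_i\ne0}|y_i|\,(|r_i|+\varepsilon).$$

*Then $F^2\le2D\,\Phi(F)$.*

*(b) We have $\int_0^\infty\Phi(u)u^{-2}\,du\le2N\Lambda$.*

*(c) If $F_1\ge\dots\ge F_{K+1}\ge0$ and $F_K>0$, then*

$$\sum_{k=1}^K(F_k-F_{k+1})\frac{\Phi(F_k)}{F_k^2}\le4N\Lambda.$$

**Proof:** (a) Take an index with $\psi_i(r_i)>0$, and suppose by symmetry that $r_i>0$. The graph of $\psi_i$ lies above the line $s\mapsto\psi_i(r_i)-y_i(r_i-s)$. Since $\psi_i(0)=0$, we have $y_i>0$, and this line vanishes at a point of $[0,r_i]$. The triangle under the line gives

$$\frac{\psi_i(r_i)^2}{2y_i}\le\int_0^{r_i}\psi_i(s)\,ds\le(r_i+\varepsilon)\int_0^{r_i}\frac{\psi_i(s)}{s+\varepsilon}\,ds.$$

On $[0,r_i]$ we have $\psi_i\le\psi_i(r_i)\le F$. The last integral is therefore at most the $i$th term $\Phi_i(F)$ of $\Phi(F)$. Hence

$$\psi_i(r_i)\le\sqrt{2|y_i|(|r_i|+\varepsilon)}\,\sqrt{\Phi_i(F)}.$$

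Summing over these indices and applying the Cauchy–Schwarz inequality proves (a).

(b) Exchange the order of integration. A pair $(i,s)$ with $v=\psi_i(s)\in(0,\infty)$ contributes $1/(|s|+\varepsilon)$ times the factor $v\int_v^\infty u^{-2}du=1$. Other pairs contribute nothing. The claim follows because $\int_{-R}^R ds/(|s|+\varepsilon)=2\Lambda$.

(c) Exchange summation and integration in the same way. A pair contributes nothing if $v>F_1$. Otherwise, let $m\le K$ be the last index with $F_m\ge v$. The factor in (b) is replaced by

$$v\sum_{k\le m}\frac{F_k-F_{k+1}}{F_k^2}\le v\left[\sum_{k<m}\Big(\frac1{F_{k+1}}-\frac1{F_k}\Big)+\frac1{F_m}\right]\le\frac{2v}{F_m}\le2.\qquad∎$$

#### 4.1.2 Dissipation

We next record standard properties of (7) in the form that we need. Translate the minimiser nearest to $x_0$ to the origin, so that $R=\|x_0\|$. Multiply $f$, $h$ and $p$ by $\eta$, so that the step becomes one. Then move the linear term $\langle\nabla h(0),\cdot\rangle$ from $h$ to $p$. These operations preserve the steps of the iteration and the vectors $a_i$. Afterwards $\nabla h(0)=0$ and $0\in\partial p(0)$.

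Put $s_k=\|x_{k+1}-x_k\|$ and $F_k=f(x_k)-f(0)$.

**Lemma 4.2:** *With this normalisation, $\|x_k\|\le R$ for all $k$. For $k\ge1$, there are subgradients $g_k\in\partial f(x_k)$ such that*

$$\|g_k\|\le s_{k-1},\qquad s_k^2\le2(F_k-F_{k+1}),\qquad\sum_{k\ge1}\langle g_k,x_k\rangle\le R^2. \tag{8}$$

**Proof:** Let $z_k=x_k-\nabla h(x_k)$ and $\xi_{k+1}=z_k-x_{k+1}\in\partial p(x_{k+1})$. Define

$$g_k=\nabla h(x_k)+\xi_k=z_{k-1}-z_k.$$

Since $h$ is convex with a 1-Lipschitz gradient,

$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\|\nabla h(x)-\nabla h(x')\|^2. \tag{9}$$

Thus $x\mapsto x-\nabla h(x)$ is non-expansive, which gives the first inequality in (8).

For the second, add the inequalities

$$h(x_{k+1})\le h(x_k)+\langle\nabla h(x_k),x_{k+1}-x_k\rangle+\tfrac12s_k^2,$$

$$p(x_{k+1})\le p(x_k)+\langle\xi_{k+1},x_{k+1}-x_k\rangle,$$

and use $\nabla h(x_k)+\xi_{k+1}=x_k-x_{k+1}$.

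Finally, (9) with $x'=0$ and the monotonicity of $\partial p$ give

$$\|x_k\|^2-\|z_k\|^2=2\langle\nabla h(x_k),x_k\rangle-\|\nabla h(x_k)\|^2\ge\langle\nabla h(x_k),x_k\rangle\ge0,$$

$$\|z_k\|^2-\|x_{k+1}\|^2=2\langle\xi_{k+1},x_{k+1}\rangle+\|\xi_{k+1}\|^2\ge\langle\xi_{k+1},x_{k+1}\rangle\ge0.$$

Hence $\|x_k\|$ is non-increasing. Summing both lines over $k$ gives the third inequality. ∎

#### 4.1.3 Length

**Theorem 4.1:** *Let $f$ have the form (5) and satisfy Assumption 3.1. Every trajectory of (6) or (7) has length*

$$\ell\le24\sqrt{N\ln(2N/\delta)}\;\operatorname{dist}(x_0,\arg\min f). \tag{10}$$

**Proof:** Consider first (7), normalised as in Section 4.1.2. We may assume $R>0$.

By the sum rule, there are $y_i^*\in\partial f_i(0)$ with $\sum_iy_i^*a_i=0$. The functions

$$\psi_i(s)=f_i(s)-f_i(0)-y_i^*s$$

are convex and non-negative, and they vanish at zero. Writing $r_{ik}=\langle a_i,x_k\rangle$, we have $|r_{ik}|\le R$ and $F_k=\sum_i\psi_i(r_{ik})$. The sum rule also gives $g_k=\sum_iy_{ik}a_i$ with $y_{ik}\in\partial\psi_i(r_{ik})$. Since $0\in\partial\psi_i(0)$, we have $y_{ik}r_{ik}\ge0$.

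Let $D_k$ be the quantity $D$ of Lemma 4.1 at step $k$. By Lemma 2.1 and (8),

$$D_k=\langle g_k,x_k\rangle+\varepsilon\sum_{i:\,r_{ik}\ne0}|y_{ik}|\le\langle g_k,x_k\rangle+\frac{\varepsilon N}{\delta}\,s_{k-1}. \tag{11}$$

It suffices to bound each partial length $\ell_K=\sum_{k=0}^Ks_k$. Once the cost gap vanishes, all further steps vanish by (8). We may therefore assume that $F_k>0$ for $1\le k\le K$. Lemma 4.1(a) then shows that $D_k>0$. By (8) and parts (a) and (c) of that lemma,

$$\sum_{k=1}^K\frac{s_k^2}{D_k}\le4\sum_{k=1}^K(F_k-F_{k+1})\frac{\Phi(F_k)}{F_k^2}\le16N\Lambda.$$

By (8) and (11), $\sum_{k=1}^KD_k\le R^2+\varepsilon N\ell_K/\delta$. The Cauchy–Schwarz inequality now yields

$$(\ell_K-s_0)^2\le16N\Lambda\Big(R^2+\frac{\varepsilon N}{\delta}\,\ell_K\Big). \tag{12}$$

Set $Q=2N/\delta\ge2$ and $\varepsilon=R/Q^3$. Then $\Lambda\le4\ln Q$ and $N^2/\delta\le Q^2/4$, so

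$$\frac{16N^2\Lambda\varepsilon}{\delta}\le16R\,\frac{\ln Q}{Q}\le6R.$$

Since $s_0\le2R$, inequality (12) implies

$$\ell_K\le2R+8R\sqrt{N\ln Q}+\sqrt{6R\ell_K}\le8R+8R\sqrt{N\ln Q}+\tfrac14\ell_K.$$

Thus $\ell_K\le\frac{32}{3}\big(1+\sqrt{N\ln Q}\big)R$. As $\sqrt{N\ln Q}\ge\sqrt{\ln2}>4/5$, this proves (10) for (7).

For the flow (6), apply this result with $h=0$ and $p=f$. Given times $t_0<\dots<t_m$, the polygon through the iterates with indices $\lfloor t_j/\eta\rfloor$ obeys (10). Letting $\eta\downarrow0$ and using Theorem 2.1, so does the polygon through the points $x(t_j)$. The length of the flow is the supremum of the lengths of these polygons. ∎

### 4.2 Resource allocation with lower and upper bounds

**Theorem 4.2:** *Let $\mathcal G$ be fixed, connected and undirected, with weights in $[1,W]$. Suppose that (2) has an optimal solution and that $x(0)$ is feasible. Then (3) has a unique solution $x(t)$, which remains feasible and converges to an optimal allocation. In the norm $\|\cdot\|_{\mathcal G}$, its length satisfies*

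$$\ell\le24\sqrt{n\ln(2n^2\sqrt W)}\;R. \tag{13}$$

*The same bound holds for (4) if there are no capacity bounds, each $\phi_i'$ is $\beta$-Lipschitz, and $0<\eta\le1/(\beta\lambda_{\max}(L))$.*

**Proof:** Write $x=x(0)+v$ with $v\in H_{\mathcal G}$, and take $a_i$ as in Lemma 2.2. By (1), $v_i=\sqrt{d_i}\,\langle a_i,v\rangle_{\mathcal G}$. The total cost plus the indicators of the bounds therefore has the form (5) on $H_{\mathcal G}$, with $N=n$, and it satisfies Assumption 3.1.

Its subgradients are exactly the vectors $Ly$ with $y$ as in (3). Hence (3) is the flow (6). The claims about (3) follow from Theorem 2.1, Theorem 4.1 and Lemma 2.2.

For (4), take $p=0$. The inequalities $\|Lz\|_{\mathcal G}\le\sqrt{\lambda_{\max}(L)}\,\|z\|_2$ and $\|v\|_2\le\sqrt{\lambda_{\max}(L)}\,\|v\|_{\mathcal G}$ show that the gradient is $\beta\lambda_{\max}(L)$-Lipschitz on $H_{\mathcal G}$. Thus (4) is an instance of (7). ∎

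The next result shows that (13) is nearly sharp on every graph. It adapts the separated time scales that Gupta et al. (2021) use for quadratics.

**Proposition 4.1:** *On every connected graph, the supremum of $\ell/R$ for (3), over quadratic costs without bounds and over initial allocations, is at least $\sqrt{n-1}$.*

**Proof:** Take $X=0$ and $\phi_i(x_i)=\frac12\tau^{-i}x_i^2$, and let $\tau\to\infty$. Use $x_1,\dots,x_{n-1}$ as coordinates on $H_{\mathcal G}$. The Hessian form $\sum_{i\le n}\tau^{-i}x_i^2$ lies between $\sum_{i<n}\tau^{-i}x_i^2$ and $n$ times this quantity. The form $\|x\|_{\mathcal G}^2$ is positive definite and independent of $\tau$.

By the Courant–Fischer theorem, the eigenvalues $\mu_1\ge\dots\ge\mu_{n-1}$ of the Hessian are such that each $\mu_i\tau^i$ stays between two positive constants. Start from the sum of corresponding orthonormal eigenvectors, so that $R=\sqrt{n-1}$. The $i$th component of the solution is $e^{-\mu_it}$, and it falls by $1-o(1)$ on $(\tau^{i-1/2},\tau^{i+1/2})$. These intervals are disjoint, so $\ell\ge n-1-o(1)$. ∎

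## 5. Comparison with switching networks

We now examine the role of the fixed topology. In this section there are no capacity bounds, and each $\phi_i'$ is an increasing bijection of $\mathbb R$. The undirected graph $\mathcal G(t)$ has unit weights and changes finitely often on bounded intervals. Let $x^*$ be the optimum and $\lambda^*$ the common marginal cost at $x^*$.

No single graph norm is available. We therefore compare the *traffic* $T$ with the initially misplaced resource $M$:

$$T=\int_0^\infty\sum_{\{i,j\}\in\mathcal E(t)}|y_i-y_j|\,dt,\qquad M=\tfrac12\|x(0)-x^*\|_1.$$

**Theorem 5.1:** *Under the assumptions of this section, protocol (3) has the following properties.*

*(a) If every $\mathcal G(t)$ is connected, then $T\le9n^{5/2}\ln(n+1)\,M$.*

*(b) For arbitrary switching, $T\le(2^n-2)M$.*

*(c) The supremum of $T/M$ over quadratic costs, initial allocations and switching signals is at least $2^{n-2}$.*

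**Proof:** Assume $M>0$. Let $b_i=(\phi_i')^{-1}$, and consider the standard $\ell_1$ comparison functions

$$E_\lambda(t)=\sum_i\big(x_i(t)-b_i(\lambda)\big)_+ .$$

Almost everywhere, $\dot E_\lambda=\sum_{i:\,y_i>\lambda}\dot x_i$. This is non-positive, since resource can only leave the set $\{i:y_i>\lambda\}$. Taking $\lambda=\lambda^*$, the positive and negative parts of $x(t)-x^*$ each have total at most $M$.

(a) Apply Lemma 4.1 with $R=M$, $\varepsilon=M/n$, $r_i=x_i-x_i^*$ and

$$\psi_i(s)=\phi_i(x_i^*+s)-\phi_i(x_i^*)-\lambda^*s.$$

Put $P=y^\top L(t)y=-\dot F$. Since $\sum_ir_i=0$, the value $\lambda^*$ lies between the smallest and largest $y_i$. Connectivity then gives $|y_i-\lambda^*|\le\sqrt{nP}$, and so $D\le3M\sqrt{nP}$. While $F>0$, the traffic rate is at most

$$n\sqrt{P/2}\le\frac{3n^{3/2}M}{\sqrt2}\,\frac PD\le3\sqrt2\,n^{3/2}M\,(-\dot F)\,\frac{\Phi(F)}{F^2}.$$

Integrate and use Lemma 4.1(b), noting that $6\sqrt2<9$.

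(b) For a non-empty proper subset $S$ of $\mathcal V$, write $x_S=\sum_{i\in S}x_i$. Let $I_S$ be the relatively open set of times at which $\min_{i\in S}y_i>\max_{j\notin S}y_j$. For $t\in I_S$, choose $\lambda$ strictly between these two values. For all $t'\ge t$,

$$x_S(t')-\sum_{i\in S}b_i(\lambda)\le E_\lambda(t')\le E_\lambda(t)=x_S(t)-\sum_{i\in S}b_i(\lambda).$$

Thus $x_S$ is non-increasing on the whole set $I_S$.

If $\lambda\ge\lambda^*$, every agent in $S$ is above its optimal allocation. Otherwise, every agent outside $S$ is below its optimal allocation. In both cases $0\le x_S(t)-x_S^*\le M$. Consequently, at most $M$ units leave $S$ during $I_S$, and none enter. At any time, each link that carries resource leads out of some set $S$ with $t\in I_S$. Summing over $S$ proves (b).

(c) We use a recursion in the spirit of the lower bounds of Chazelle (2011). Take $X=0$ and $\phi_i(x_i)=x_i^2/(2c_i)$. A *schedule* is a finite sequence of phases. In each phase, a single link whose ends have different marginal costs is on for a finite time. The difference decays exponentially, so it is still positive at the end of the phase. For $n=2$, one long phase has traffic arbitrarily close to $M$. We show that one more agent can double the traffic of any schedule, up to an arbitrarily small loss.

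Add an agent $0$ with $x_0(0)=0$ and $c_0=c\downarrow0$. This leaves $M$ unchanged. Marginal costs stay within their initial range, so $x_0=O(c)$ at all times.

Consider a phase that sends an amount $q$ from $i$ to $j$ and ends with $y_i-y_j=\gamma>0$. Replace it by cycles in which $\{i,0\}$ and then $\{0,j\}$ is on for unit time. Stop after the first cycle at whose end $j$ has gained at least $q$.

Suppose inductively that the old agents begin this phase within $O(c)$ of their former states. Each half-cycle moves $O(c)$ units. Until we stop, agent $j$ has gained and agent $i$ has lost at most $q+O(c)$, so $y_i-y_j\ge\gamma/2$ for small $c$. In each half-cycle, the difference across the live link is multiplied by at most $e^{-1/c}$. Each cycle therefore passes at least $c\gamma/4$ units to $j$.

Hence the new phase ends after finitely many cycles, with errors $O(c)$ and traffic at least $2q-O(c)$. Replacing every phase in this way, and using induction on $n$, proves (c). ∎

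## 6. Applications

### 6.1 Link traffic and repeated saturation

Assume the hypotheses of Theorem 4.2 with unit weights, and put $K_n=24\sqrt{n\ln(2n^2)}$. Let $T^*$ be the least traffic with which a fully informed planner can carry $x(0)$ to an optimal allocation.

By (1), a unit transfer along a link has norm at most one, so $R\le T^*$. By (1) and the Cauchy–Schwarz inequality, the traffic of (3) is at most $\sqrt{|\mathcal E|}\,\ell$. Therefore

$$T\le K_n\sqrt{|\mathcal E|}\;T^*$$

for all convex costs and bounds. On graphs of bounded degree, the factor is $O(n\sqrt{\log n})$.

Equation (1) also gives $|\dot x_i|\le\sqrt{d_i}\,\|\dot x\|_{\mathcal G}$. Agent $i$ can thus make at most $K_n\sqrt{d_i}\,R/\rho$ excursions from a bound to a distance $\rho>0$ from that bound. In the chiller loading problem of Obando et al. (2017), this limits how often protocol (3) can substantially unload a fully loaded chiller, whatever the convex power curves are.

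### 6.2 Projected gradient methods and regression

Suppose that the $a_i$ are obtained by normalising non-zero integer vectors in $\mathbb R^d$ with entries bounded by $\Delta$ in absolute value. A non-zero squared distance from one of these integer vectors to a span of others is a ratio of Gram determinants. The numerator is a positive integer. The denominator is at most $(d\Delta^2)^{d-1}$ by Hadamard's inequality. After normalisation, $\delta\ge(\sqrt d\,\Delta)^{-d}$. Under Assumption 3.1, Theorem 4.1 gives

$$\ell\le24\sqrt{N\big(\ln(2N)+d\ln(\sqrt d\,\Delta)\big)}\;R.$$

This factor is polynomial in the size of the data matrix. It applies to gradient descent for logistic regression when a minimiser exists, and to the proximal gradient method for the Lasso, with the coordinate vectors counted among the $a_i$. It also applies to projected gradient descent for a smooth cost of the form (5) on a polyhedron, with the constraint normals counted among the $a_i$. In each case the step is as in (7). The factor does not depend on the loss functions, the responses, the regularisation weight or the right-hand sides.

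## 7. Discussion

The bounds concern distance travelled, and they give no rate of convergence in time. No rate can be uniform over all convex costs for (3), because rescaling the costs rescales time. Theorem 4.2 does imply that, traversed at unit speed, the trajectory reaches the optimal set within the time given by the right-hand side of (13). Any unit-speed path needs time at least $R$.

Two gaps remain. For unit weights, the upper and lower bounds differ by a factor of order $\sqrt{\log n}$. We also do not know whether Theorem 4.1 has a version that is polynomial in $N$ and independent of $\delta$. That parameter enters the proof only through (11).

The proof relies on each cost term being a function of one scalar, and on the dynamics being of gradient type. It does not cover arbitrary joint costs of several resources, methods with momentum, or the protocol with auxiliary integrators of Obando et al. (2017).

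## 8. Conclusions

On a fixed connected network with unit weights, the centre-free trajectory of any solvable convex allocation problem with bounds is at most $O(\sqrt{n\log n})$ times as long as necessary in the graph norm. This is optimal up to a factor $O(\sqrt{\log n})$ on every graph. The same argument bounds gradient paths for sums of convex functions of linear forms in terms of the linear forms alone. Some condition on the network is essential, since arbitrary switching can produce exponential traffic even with quadratic costs.
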